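\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Con}{\mathcal{C}_{\G,\Hyp}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The price of minimizing empirical risk\\ in agnostic multi-group learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical risk minimization is shown to be polynomially suboptimal for agnostic multi-group learning, over any class and with any regularizer fixed before the data are seen.
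For VC dimension $d$, excess error rate $\eps$, and groups of mass at least $\gamma$, the best such method has worst-case sample complexity $\widetilde\Theta(d/(\gamma^2\eps^3))$, whereas the optimal sample complexity is $\widetilde\Theta(d/(\gamma\eps^2))$.
The gap is closed by letting the regularizer see a small unlabeled sample: a single regularized minimization then returns a short decision list that is near-optimal in both the agnostic and the group-realizable settings.
\end{abstract}

\section{Introduction}

\emph{Multi-group learning} \citep{ry} asks one classifier to compete with a benchmark class $\Hyp$ on every member of a family $\G$ of overlapping subsets of the input domain.
Given i.i.d.\ examples, the learner should output a classifier $f$ that, with high probability, satisfies
\begin{equation}\label{eq:goal}
\err(f\mid g)\le \inf_{h\in\Hyp}\err(h\mid g)+\eps
\qquad\text{for every $g\in\G$ of probability at least $\gamma$},
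\end{equation}
where $\err(\cdot\mid g)$ is the error rate conditional on the input lying in $g$.
If $\G$ and $\Hyp$ have VC dimension at most $d$, then about $d/(\gamma\eps^2)$ examples suffice, and a single group may already require this many.
The standard way to attain this rate is to run an online algorithm that tracks the regret on every group.

\citet{adhl} discovered that much less is needed under \emph{group-realizability}, the assumption that each group is labeled perfectly by some hypothesis.
It is enough to perform empirical risk minimization (ERM) over the class $\Con$ of functions that agree with a hypothesis on each group.
The groups shape the search space, and the objective is just the overall training error.
They asked whether this phenomenon extends to the agnostic setting when $\Con$ is suitably relaxed.
Behind this is a basic question: does minimizing average error, with the right inductive bias, serve all groups as efficiently as any other method?

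We answer this question for every relaxation, and more generally for every additive regularizer.
\begin{enumerate}
\item \emph{A relaxation exists.} ERM over a natural enlargement of $\Con$ achieves \eqref{eq:goal} with $\widetilde O(d/(\gamma^2\eps^3))$ examples (Theorem~\ref{thm:erm}).

\item \emph{No fixed inductive bias does better.} Our main result (Theorem~\ref{thm:lower}) is that every learner that minimizes training error plus a data-independent regularizer needs $\Omega(d/(\gamma^2\eps^3))$ examples.
The regularizer may be non-convex, random, and tailored to $(\G,\Hyp,\eps,\gamma)$ and the sample size.
The classifier may be randomized, the minimization may be approximate, and ties may be broken in any data-dependent way.
The hard instance has two constant hypotheses, and its groups are built from axis-parallel strips in the plane.

\item \emph{Unlabeled data closes the gap.} A regularizer constructed from $\widetilde O(d/(\gamma\eps))$ unlabeled points achieves sample complexity $\widetilde O(d/(\gamma\eps^2))$.
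With a different setting of one parameter, it recovers the group-realizable bound of \citet{adhl} (Corollary~\ref{cor:vc}).
Using the unlabeled data merely to select a class is not enough (Proposition~\ref{prop:marginal}).
\end{enumerate}
So the price of committing to the regularizer in advance is a factor of $1/(\gamma\eps)$, up to a logarithm.
In single-group agnostic classification there is no such price, since plain ERM is optimal up to constants.

\subsection*{Relation to prior works}

\citet{th} obtained the optimal agnostic rate for finite $\G$ and $\Hyp$ by a reduction to sleeping experts, following the online algorithm of \citet{bl}.
\citet{scgs} extended this approach to VC classes and to fast rates under Bernstein conditions.
\citet{oko} gave an oracle-efficient algorithm with sample complexity $\widetilde O(d/(\gamma\eps)^2)$, and made its output deterministic using the rounding technique of \citet{nr}.
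All of these are online-to-batch methods, and the accompanying lower bounds for general learners cannot separate one learning principle from another.
\citet{scgs} also show that one particular form of ERM, run separately on each cell of the partition generated by $\G$, performs poorly.
In the group-realizable setting, \citet{bdh} show that ERM over $\Con$ succeeds for arbitrary $\G$.

Decision lists of group--hypothesis pairs are due to \citet{th} and \citet{gkr}, who build them greedily.
The rate in Theorem~\ref{thm:erm} is essentially that of their algorithms.
\citet{zhb} improve the greedy method using ideas from differential privacy.
\citet{bghkn} showed that loss minimization over a class that is nearly closed under group-wise corrections yields multicalibration, and the same principle underlies our upper bounds.

The algorithm of Section~\ref{sec:gibbs} is a Gibbs posterior \citep{cat}, or exponential mechanism \citep{mt}.
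That such stable algorithms generalize is known \citep{dfhprr,bnsssu}, as is the idea of running one on a cover built from unlabeled data \citep{abm}.
The observation we add is that the posterior over \emph{all} decision lists is nearly optimal on each group at the cost of describing \emph{one} rule, however long the list is.

In multiclass learning with infinitely many labels, proper learners can fail \citep{ds}, and \citet{addst} recover optimality with regularizers that depend on the test point and on unlabeled data.
Our separation occurs with binary labels and finite VC dimension, and the learner is free to choose its search space.
\citet{lm} use thresholds to show that PAC-Bayes \emph{bounds} with a fixed prior can be vacuous.
ERM still learns their problem, whereas here the algorithms themselves fail.
Our proof borrows the binary-search adversary of \citet{lit} and the telescoping of the ``be the leader'' argument of \citet{kv}.

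\section{Setting}

Let $\G\subseteq 2^{\X}$ and $\Hyp\subseteq\{-1,1\}^{\X}$ be non-empty, and let $D$ be a distribution on $\X\times\{-1,1\}$ with marginal $P$ on $\X$.
We make the customary measurability assumptions.
A (possibly randomized) classifier is a function $f\colon\X\to[-1,1]$ giving the mean of the predicted label.
Define
\[
L_g(f):=\E_{(x,y)\sim D}\Big[\mathbf 1\{x\in g\}\,\frac{1-yf(x)}2\Big],
\qquad
\err(f\mid g):=\frac{L_g(f)}{P(g)} .
\]
Let $\hat L_g(f)$ be the corresponding average over a sample $S\sim D^n$, and let $\hat L:=\hat L_{\X}$.
A learner is \emph{$(\eps,\gamma,\delta)$-accurate} if, for every $D$, its output satisfies \eqref{eq:goal} with probability at least $1-\delta$.
Throughout, $\eps,\gamma,\delta\in(0,1)$, and $c,C$ denote positive absolute constants.

\begin{definition}\label{def:rerm}
A \emph{regularizer} is a function $\rho\colon[-1,1]^{\X}\to\mathbb R\cup\{+\infty\}$ with finite infimum.
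A learner is a \emph{regularized ERM} with regularizer $\rho$ if its output $f$ almost surely satisfies
\[
\hat L(f)+\rho(f)\le\inf_{f'}\big\{\hat L(f')+\rho(f')\big\}+\gamma\eps .
\]
The regularizer may be random. It is \emph{fixed} if it is independent of the sample and its law does not depend on $D$.
\end{definition}

A fixed regularizer may depend on $\G,\Hyp,n,\eps,\gamma,\delta$.
ERM over a class $\mathcal F$ is the case where $\rho$ is $0$ on $\mathcal F$ and $+\infty$ elsewhere.
The definition also covers structural risk minimization, penalties on the parameters of a model, and penalties on the divergence of a posterior from a prior.
In the last two cases, $\rho(f)$ is the infimum of the penalty over all representations of $f$.

A \emph{rule} is a pair $(g,h)\in\G\times\Hyp$, viewed as a function that equals $h$ on $g$ and abstains elsewhere.
A \emph{decision list} is a finite sequence of rules followed by a default classifier.
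It predicts with the first rule that does not abstain, or with the default if there is none.

\begin{definition}
Let $\Con$ be the set of functions $\X\to\{-1,1\}$ that agree on each $g\in\G$ with some member of $\Hyp$ \citep{adhl}.
Its \emph{$r$-th relaxation} $\Con^{(r)}$ consists of the decision lists with at most $r$ rules and a default from $\Con$.
\end{definition}

Thus $\Hyp\subseteq\Con=\Con^{(0)}\subseteq\Con^{(1)}\subseteq\cdots$.
In our upper bounds, $d\ge1$ is a bound on the VC dimension of $\G$ and on the VC dimension of $\Hyp$ restricted to each $g\in\G$.
By Sauer's lemma, applied first to $\G$ and then to $\Hyp$ on the chosen group,
\begin{equation}\label{eq:sauer}
\text{the rules have at most $(eq/d)^{2d}$ behaviors on any $q\ge d$ points.}
\end{equation}

\section{Sample complexity of ERM over a relaxation}

We first show that the relaxation makes ERM a valid agnostic learner, even though $\Con^{(r)}$, like $\Con$, can have infinite VC dimension.

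\begin{theorem}\label{thm:erm}
Let $r:=\lceil 2/(\gamma\eps)\rceil$.
Any learner that minimizes $\hat L$ over $\Con^{(r)}$ is $(\eps,\gamma,\delta)$-accurate when
\[
n\ge C\left(\frac{d\log(2/(\gamma\eps))}{\gamma^2\eps^3}+\frac{\log(2/\delta)}{\gamma\eps^2}\right).
\]
\end{theorem}

The proof uses the relative deviation bounds of Vapnik and Chervonenkis.

\begin{lemma}[see {\citealp[Theorem 5.1]{bbl}}]\label{lem:vc}
Let $\mathcal A$ be a family of sets with at most $N$ behaviors on any $2n$ points, and let $\alpha:=(4/n)\ln(8N/\delta)$.
Let $Q_n$ be the empirical distribution of $n$ i.i.d.\ draws from $Q$.
With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies
$|Q(A)-Q_n(A)|\le\alpha+\sqrt{\alpha Q(A)}$, and also satisfies $Q(A)\le\alpha$ if $Q_n(A)=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Let $f$ be a minimizer, and let $f'$ be the list obtained by prepending a rule $(g,h)$.
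If $f'$ has $r+1$ rules, then one of them makes the prediction on at most $n/(r+1)$ sample points.
Deleting that rule affects no other sample point and gives a member of $\Con^{(r)}$.
If $f'$ has fewer rules, it is already in $\Con^{(r)}$.
In both cases,
\[
\hat L_g(f)-\hat L_g(h)=\hat L(f)-\hat L(f')\le\frac1{r+1}\le\frac{\gamma\eps}2 .
\]
Now consider the sets $\{(x,y):x\in g,\ f''(x)\ne y\}$ for $g\in\G$ and $f''\in\Con^{(r)}$.
On $g$, the default of $f''$ agrees with a hypothesis, so each such set is determined by $r+1$ rules.
By \eqref{eq:sauer}, Lemma~\ref{lem:vc} applies with $N=(2en/d)^{2d(r+1)}$, and the assumption on $n$ gives $\alpha\le\gamma\eps^2/64$.
Applying the lemma to both $f$ and $h$ shows that, whenever $P(g)\ge\gamma$,
\[
L_g(f)-L_g(h)\le\gamma\eps/2+2\alpha+2\sqrt{\alpha P(g)}\le\eps P(g). \qedhere
\]
\end{proof}

The extra factor $1/(\gamma\eps)$ arises because all $r$ rules can be spent on fitting noise within one group.
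One might expect a better class, or a penalty on unnecessary rules, to prevent this.
The next section shows that no class or penalty chosen in advance can do so.

\section{Lower bound for every fixed regularizer}\label{sec:lower}

For positive integers $d$ and $T$, let the input domain be the grid $\{0,\dots,dT2^T+1\}\times\{0,\dots,T\}$, where the first coordinate is the column and the second is the row.
We also allow $T=\infty$, in which case the domain is $\{0,1,2,\dots\}^2$.
A \emph{strip} is a union of consecutive columns.
Let
\[
\G_{d,T}:=\{\text{unions of at most $d+1$ strips}\}\cup\{\text{rows}\},
\qquad
\Hyp_\pm:=\{x\mapsto-1,\ x\mapsto1\}.
\]
The unions of strips have VC dimension $2d+2$ and the rows are disjoint, so $\G_{d,T}$ has VC dimension $O(d)$ for every $T$.
By Sauer's lemma, $\log|\G_{d,T}|=O(dT)$.

\begin{theorem}\label{thm:lower}
Let $\eps\le10^{-10}$, $\gamma\le1/4$, and $\delta\le10^{-4}$.
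If a regularized ERM with a fixed regularizer is $(\eps,\gamma,\delta)$-accurate for $(\G_{d,T},\Hyp_\pm)$ with $n$ examples, then
\[
n\ge c\cdot\frac{d}{\gamma\eps^2}\cdot\min\Big\{T,\frac1{\gamma\eps}\Big\}.
\]
In particular, $n\ge c\,d/(\gamma^2\eps^3)$ for the pair $(\G_{d,\infty},\Hyp_\pm)$.
\end{theorem}

We have not tried to optimize the constants.

\paragraph{Overview of the proof.}
Training error depends on the sample only through the \emph{net} label count at each point.
Many noisy labels at a point therefore look the same as a few noiseless ones.
We place noisy labels with a slight positive bias on one row.
Since the row is a group, an accurate learner must ignore the noise, so the optimal value of the objective gains little from these net counts.
We then reinterpret the net counts as noiseless data, which frees most of the probability mass, and repeat on a new row.
Binary search keeps all the reinterpreted labels consistent with a small number of strips.
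In the end we have a noiseless distribution from which the objective gains little.
But the strips form groups too, so the learner must fit this distribution, and that forces a large gain.

\paragraph{Notation.}
Fix an accurate learner as in the theorem.
We first note that $n\gamma\eps^2\ge1/10$.
Indeed, put mass $\gamma$ on a point with label mean $\pm4\eps$, and put the remaining mass in another column.
The sign of an accurate classifier at that point identifies the sign of the mean.
The two sample distributions have KL divergence at most $48n\gamma\eps^2$.
By the Bretagnolle--Huber inequality \citep[Chapter 2]{tsy}, the two error probabilities of any test sum to at least $\frac12\exp(-48n\gamma\eps^2)$.
This is at most $2\delta$, which gives the claim.

Define
\[
k:=\lceil10^{12}n\gamma\eps^2\rceil,\qquad
m:=\frac{n\gamma}k,\qquad
b:=10^4\eps,\qquad
R:=k\sqrt m .
\]
Then $10^{11}\le k\le2\cdot10^{12}n\gamma\eps^2$ and $10^6\le m\le10^{-12}/\eps^2$. Consequently,
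\begin{equation}\label{eq:params}
b\sqrt m\le10^{-2},\qquad
\sqrt{n\gamma}\le10^{-5}R,\qquad
n\gamma\eps\le10^{-6}R,\qquad
1\le k\le10^{-3}R .
\end{equation}
Also define
\[
\tau:=\min\Big\{T,\Big\lfloor\frac1{4\cdot10^4\gamma\eps}\Big\rfloor\Big\},
\qquad
M:=10^4\gamma\eps\tau\le\frac14 .
\]
The theorem follows once we show that $k>d\tau$.

For finitely supported $v\colon\X\to\mathbb R$, write $\norm v:=\sum_x|v(x)|$ and $\ip vf:=\sum_xv(x)f(x)$.
The net count vector of a sample $S$ is $Y_S(x):=\sum_{i:x_i=x}y_i$, so that $\hat L(f)=\frac12-\frac1{2n}\ip{Y_S}f$.
Shift $\rho$ so that $\inf\rho=0$, and let
\[
\Phi(v):=\sup_f\{\ip vf-2n\rho(f)\}.
\]
Then $\Phi(0)=0$ and $|\Phi(v)-\Phi(v')|\le\norm{v-v'}$.
If $f$ is the output on $S$, then Definition~\ref{def:rerm} gives $\ip{Y_S}f-2n\rho(f)\ge\Phi(Y_S)-2n\gamma\eps$. Hence
\begin{equation}\label{eq:subgrad}
\Phi(v)\ge\Phi(Y_S)+\ip{v-Y_S}f-2n\gamma\eps\qquad\text{for all }v .
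\end{equation}

\paragraph{The distributions.}
We reserve two points, $\star:=(0,0)$ and $\diamond:=(1,0)$.
Let $\mu$ be finitely supported outside of row $0$, with $\norm\mu\le1/2$.
The distribution $D_\mu$ gives each $x$ in the support of $\mu$ the mass $|\mu(x)|$ and the noiseless label $\operatorname{sign}\mu(x)$.
It gives mass $\gamma$ to $\diamond$ and the remaining mass $p_\star$ to $\star$, and the labels at these two points are fair coins.
The point $\diamond$ pads groups up to mass $\gamma$, and $\star$ is a reservoir of unused mass.
Our potential function is
\[
V(\mu):=\E\,\Phi(Y_S),\qquad S\sim D_\mu^n ,
\]
where the expectation is also over $\rho$.

We compare distributions through the following coupling.
To \emph{move mass $a\le p_\star$ to a distribution $E$}, start from $S\sim D_\mu^n$ and replace each example at $\star$, independently with probability $a/p_\star$, by the next term of an independent i.i.d.\ sequence from $E$.
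The result $S'$ is an i.i.d.\ sample from the modified distribution, and the number of replacements is $\operatorname{Binomial}(n,a)$.
The removed labels are fair coins, so their sum $\xi$ satisfies $\E|\xi|\le\sqrt{na}$.
If $w$ is the net count vector of the inserted examples, then
\begin{equation}\label{eq:couple}
\norm{Y_{S'}-Y_S-w}=|\xi| .
\end{equation}

\paragraph{An accurate learner ignores a noisy row.}
Say that a distribution has a \emph{noisy row} $z_1,\dots,z_k$ if these points lie in one row, each has mass $\gamma/k$ and label mean $b$, and the rest of that row has no mass.

\begin{lemma}\label{lem:noise}
Run the learner on a distribution with a noisy row. Let $f$ be its output, and let $w$ be the net count vector of the examples in that row, with $w_j:=w(z_j)$.
\begin{enumerate}
\item[(a)] $\E\norm w\ge R/2$.
\item[(b)] If $a_1,\dots,a_k\in[0,2]$ are any random variables with $\E\frac1k\sum_ja_j\le4\cdot10^{-4}$, then $\E\sum_j|w_j|a_j\le0.04R$.
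\item[(c)] $\E\ip wf\le0.05R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $w_j$ is a sum of $n$ i.i.d.\ variables in $\{-1,0,1\}$ with odd moments $mb/n$ and even moments $m/n$.
Since $(mb)^2\le10^{-4}m$, we have $m\le\E w_j^2\le2m$ and
\[
\E w_j^4\le m+4(mb)^2+3m^2+6m(mb)^2+(mb)^4\le4m^2 .
\]
H\"older's inequality gives $\E|w_j|\ge(\E w_j^2)^{3/2}/(\E w_j^4)^{1/2}\ge\sqrt m/2$, which proves (a).
For (b), the Cauchy--Schwarz inequality and $a_j^2\le2a_j$ give the bound $\sqrt{2km}\sqrt{8\cdot10^{-4}k}=0.04R$.

For (c), let $a_j:=1-f(z_j)$.
The row is a group of mass $\gamma$, and the conditional error rate of $f$ on it exceeds that of the constant $1$ by $\frac b2\cdot\frac1k\sum_ja_j$.
Accuracy therefore gives $\E\frac1k\sum_ja_j\le2\eps/b+2\delta\le4\cdot10^{-4}$.
By (b) and \eqref{eq:params},
\[
\E\ip wf=\E\sum_jw_j-\E\sum_jw_ja_j\le kmb+0.04R\le0.05R. \qedhere
\]
\end{proof}

The next lemma turns the ignored noise into noiseless data that raises the potential slowly.

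\begin{lemma}\label{lem:slow}
Suppose $\norm\mu\le1/4$.
Let $z_1,\dots,z_k$ be distinct points in a row, other than row $0$, on which $\mu$ vanishes.
There is a vector $\nu$ supported on these points such that
\[
10^4\gamma\eps\le\norm\nu\le\gamma
\qquad\text{and}\qquad
V(\mu+\nu)-V(\mu)\le\frac n2\norm\nu .
\]
\end{lemma}

\begin{proof}
Draw $S\sim D_\mu^n$, and move mass $\gamma$ so as to make $z_1,\dots,z_k$ a noisy row.
Let $S',w,\xi$ be as in the coupling, and let $f$ be the output on $S'$.
Applying \eqref{eq:subgrad} to the sample $S'$ with $v=Y_S$, and then using \eqref{eq:couple}, gives
\[
\Phi(Y_{S'})\le\Phi(Y_S)+\ip wf+|\xi|+2n\gamma\eps .
\]
Let $\tilde w$ be the net count vector of the first $\lfloor n\gamma\rfloor$ terms of the i.i.d.\ sequence used for the replacements.
Then $\tilde w$ is independent of $(S,\rho)$.
Also, $\norm{w-\tilde w}$ is at most the difference between the number of replacements and $\lfloor n\gamma\rfloor$, so $\E\norm{w-\tilde w}\le\sqrt{n\gamma}+1$.

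For a deterministic vector $u$, define $\Psi(u):=\E\,\Phi(Y_S+u)$.
The Lipschitz property gives $\Phi(Y_S+\tilde w)\le\Phi(Y_{S'})+|\xi|+\norm{w-\tilde w}$.
Hence, by Lemma~\ref{lem:noise}(c) and \eqref{eq:params},
\[
\E\,\Psi(\tilde w)-V(\mu)\le0.05R+3\sqrt{n\gamma}+1+2n\gamma\eps\le0.06R .
\]
By Lemma~\ref{lem:noise}(a), $\E\norm{\tilde w}\ge0.4R$.
So some realization $u$ of $\tilde w$ satisfies
\begin{equation}\label{eq:realization}
\Psi(u)-V(\mu)\le\norm u/4-0.04R .
\end{equation}
The left-hand side is at least $-\norm u$, so $\norm u\ge0.032R\ge10^4n\gamma\eps$.
Clearly $\norm u\le n\gamma$.
Thus $\nu:=u/n$ has the required norm.

To bound $V(\mu+\nu)$, start again from $S$, and move mass $\norm\nu$ so as to obtain a sample from $D_{\mu+\nu}$.
Let $\hat u$ be the net count vector of the inserted examples.
Then $\hat u(z_j)$ is $\operatorname{sign}u(z_j)$ times a binomial variable with mean $|u(z_j)|$, so
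$\E\norm{\hat u-u}\le\sum_j\sqrt{|u(z_j)|}\le\sqrt{k\norm u}$.
By \eqref{eq:couple} and the Lipschitz property,
\[
V(\mu+\nu)\le\Psi(u)+\sqrt{k\norm u}+\sqrt{\norm u}\le\Psi(u)+\norm u/4+4k .
\]
Since $4k\le0.04R$, combining this with \eqref{eq:realization} finishes the proof.
\end{proof}

\paragraph{An accurate learner fits strips.}
For an integer $q\ge1$, call $\mu$ \emph{$q$-striped} if its support is covered by disjoint strips that avoid columns $0$ and $1$: at most $dq$ strips on which $\mu\ge0$, and at most $dq$ strips on which $\mu\le0$.

Suppose $\mu$ is $q$-striped.
Bundle the strips of each sign, at most $d$ at a time, and add the column of $\diamond$ to each bundle.
This gives at most $2q$ groups, each of mass at least $\gamma$, whose masses under $D_\mu$ sum to at most $2q\gamma+\norm\mu$.
If $g$ is one of these groups and $h$ is the constant of the matching sign, then
$L_g(f)-L_g(h)=\frac12\sum_{x\in g}(|\mu(x)|-\mu(x)f(x))$.
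Summing over the groups shows that any $f$ satisfying \eqref{eq:goal} for $D_\mu$ has
\begin{equation}\label{eq:fit}
\norm\mu-\ip\mu f\le2\eps\,(2q\gamma+\norm\mu).
\end{equation}

\begin{lemma}\label{lem:fast}
If $\mu$ is $\tau$-striped and $M\le\norm\mu\le1/2$, then $V(\mu)-V(0)\ge0.8\,n\norm\mu$.
\end{lemma}

\begin{proof}
Let $\mu_0:=\mu/100$, and let $f$ be the output on $S\sim D_{\mu_0}^n$.
Since $\norm{\mu_0}\ge100\gamma\eps\tau$, inequality \eqref{eq:fit} shows that $\ip{\mu_0}f\ge0.95\norm{\mu_0}$ with probability at least $1-\delta$.
Hence $\E\ip\mu f\ge0.94\norm\mu$.

Move mass $a:=0.99\norm\mu$ so as to turn $S$ into $S'\sim D_\mu^n$.
Let $N_\star$ be the number of examples of $S$ at $\star$, and let $\mathbf e_\star$ be the indicator vector of $\star$. Then
\[
\E[\,Y_{S'}-Y_S\mid S,\rho,f\,]=\frac a{p_\star}\Big(N_\star\frac\mu{\norm\mu}-Y_S(\star)\,\mathbf e_\star\Big).
\]
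Here $p_\star\ge1/2$, and both $\E|N_\star-np_\star|$ and $\E|Y_S(\star)|$ are at most $\sqrt n$.
So the displayed vector differs from $0.99n\mu$ by at most $4\sqrt n\norm\mu$ in expected norm.
Taking $v=Y_{S'}$ in \eqref{eq:subgrad} yields
\[
V(\mu)-V(\mu_0)\ge0.99\cdot0.94\,n\norm\mu-4\sqrt n\norm\mu-2n\gamma\eps\ge0.9\,n\norm\mu ,
\]
where we used $n\ge km\ge10^{17}$ and $\norm\mu\ge10^4\gamma\eps$.
Finally, samples from $D_0$ and $D_{\mu_0}$ can be coupled to differ in $n\norm{\mu_0}$ examples in expectation.
Each differing example changes $\Phi$ by at most $2$, so $V(\mu_0)-V(0)\ge-0.02\,n\norm\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose for contradiction that $k\le d\tau$.
Then the grid has room for $k$ disjoint \emph{blocks} of $2^\tau-1$ consecutive columns, all avoiding columns $0$ and $1$.
We build $\mu$ in rounds, starting from $\mu=0$.
In each block we maintain a \emph{window} of consecutive columns, initially the whole block.
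The invariant is that, within the block, $\mu\le0$ to the left of the window, $\mu=0$ in the window, and $\mu\ge0$ to its right.

Perform round $i=1,2,\dots$ as long as $\norm\mu<M$.
In round $i$, let $z_j$ be the point in row $i$ and in the middle column of the $j$-th window.
Add to $\mu$ the vector $\nu$ from Lemma~\ref{lem:slow}.
If $\nu(z_j)>0$, shrink the $j$-th window to its part strictly to the left of $z_j$.
Otherwise, shrink it to the part strictly to the right.
This preserves the invariant.

Each round increases $\norm\mu$ by at least $10^4\gamma\eps=M/\tau$, so there are at most $\tau$ rounds.
In particular, row $i$ exists, and the windows at the start of round $i$ have $2^{\tau-i+1}-1\ge1$ columns.
At the end, $M\le\norm\mu\le M+\gamma\le1/2$.
Every block splits into a strip where $\mu\le0$ and a strip where $\mu\ge0$, so $\mu$ is $\tau$-striped.
Summing the bounds of Lemma~\ref{lem:slow} over the rounds gives $V(\mu)-V(0)\le n\norm\mu/2$.
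This contradicts Lemma~\ref{lem:fast}.
\end{proof}

\paragraph{Implications.}
For constant $\delta$, both branches of the minimum in Theorem~\ref{thm:lower} are tight.
Theorem~\ref{thm:erm} matches the second up to a logarithm.
Section~\ref{sec:gibbs} gives a fixed regularizer that uses $O(\log(|\G||\Hyp|/\delta)/(\gamma\eps^2))$ examples, which matches the first up to a constant.
So on these families a fixed regularizer pays for $\log|\G|$ rather than for the VC dimension, until it is essentially no better than plain ERM.

The proof needs the same $\Phi$ to be used for distributions with different marginals.
This suggests letting the learner adapt to the marginal.
Adapting only the class does not remove the cubic dependence on $1/\eps$.

\begin{proposition}\label{prop:marginal}
Let $\eps\le10^{-10}$, $\gamma\le1/2$, and $\delta\le10^{-4}$.
Suppose a learner minimizes $\hat L$ over a possibly random class $\mathcal F$ that is independent of the sample and whose law depends on $D$ only through $P$.
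If it is $(\eps,\gamma,\delta)$-accurate for $(\G_{d,\infty},\Hyp_\pm)$, then $n\ge c\,d/\eps^3$.
\end{proposition}

\begin{proof}
We may take $\gamma=1/2$.
The two-point argument above used a single marginal, so \eqref{eq:params} and Lemma~\ref{lem:noise} still apply, as does \eqref{eq:fit}.
It suffices to rule out $k\le10^{-5}d/\eps$, so assume this inequality.

Put mass $1/2$ on $\diamond$, with fair labels, and the rest on the noisy row $z_j:=(j+1,1)$.
Let $S$ be the sample, and let $f$ and $w$ be as in Lemma~\ref{lem:noise}.
Let $s_j\in\{-1,1\}$ be the sign of $w_j$, with $s_j=1$ if $w_j=0$.
Let $f_s$ be the output of the learner, using the same $\mathcal F$, on a fresh sample with the same marginal but with noiseless label $s_j$ at $z_j$.
Since $\mathcal F$ is independent of $s$, inequality \eqref{eq:fit} with $q=\lceil k/d\rceil$ gives
\[
\E\frac1k\sum_j\big(1-s_jf_s(z_j)\big)\le4\eps\lceil k/d\rceil+2\eps+2\delta\le4\cdot10^{-4}.
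\]
By Lemma~\ref{lem:noise}(a,b), $\E\ip w{f_s}\ge0.46R$.
As $f_s\in\mathcal F$ and $f$ is a minimizer on $S$, we have $\ip wf\ge\ip w{f_s}-2|Y_S(\diamond)|$.
So $\E\ip wf\ge0.46R-2\sqrt{n\gamma}\ge0.45R$, contradicting Lemma~\ref{lem:noise}(c).
\end{proof}

\section{Multi-group learning with a regularizer built from unlabeled data}\label{sec:gibbs}

We now show that regularization and unlabeled data together are enough.
Let $B$ be a finite non-empty set of rules, and fix $h_0\in\Hyp$ and parameters $\beta,\lambda>0$.
Consider all decision lists with rules from $B$ and default $h_0$.
We regard them as formal sequences, and write $|f|$ for the number of rules in $f$.
The learner outputs one list drawn from
\begin{equation}\label{eq:gibbs}
Q_S(f):=\frac1{Z_S}\exp\big(-\beta n\hat L(f)-2\lambda|f|\big),
\end{equation}
where $Z_S$ is the normalizing constant.

This learner is a regularized ERM.
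Attach an independent standard Gumbel variable $\Gamma_f$ to each list.
By the Gumbel-max identity, the minimizer of
\[
\hat L(f)+\frac{2\lambda|f|-\Gamma_f}{\beta n}
\]
has law $Q_S$.
For the values of $\lambda$ below, $\sum_fe^{-2\lambda|f|}$ is finite, so almost surely the penalty is bounded below and the minimizer exists.

\begin{theorem}\label{thm:gibbs}
Let $\lambda\ge\ln(4|B|/\delta)$.
With probability at least $1-\delta$ over $S\sim D^n$ and $f\sim Q_S$, we have $|f|\le\beta n/\lambda+2$ and
\[
L_g(f)\le e^{4\beta}\Big(L_g(h)+\frac{5\lambda}{\beta n}\Big)
\qquad\text{for all }(g,h)\in B .
\]
\end{theorem}

The error bound does not involve the length of the list.
In place of uniform convergence, the proof uses the following multiplicative version of the fact that differentially private algorithms generalize.

\begin{lemma}\label{lem:stable}
For any group $g$, the variable $\Delta:=\beta n\big(e^{-3\beta}L_g(f)-\hat L_g(f)\big)$ satisfies $\E e^\Delta\le1$, where $S\sim D^n$ and $f\sim Q_S$.
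\end{lemma}

\begin{proof}
Changing one example changes the numerator and the denominator of \eqref{eq:gibbs} by a factor of at most $e^\beta$ each.
It also changes $e^\Delta$ by a factor of at most $e^\beta$.

Tilt the joint law of $(S,f)$ by the density $e^\Delta/\E e^\Delta$.
Under the tilted law, condition on $f$ and on all examples but the $i$-th.
The $i$-th example then has a density with respect to $D$ that is proportional to $Q_S(f)e^\Delta$.
This density integrates to $1$, and any two of its values are within a factor of $e^{3\beta}$, so it is at least $e^{-3\beta}$ everywhere.
Hence the conditional mean of $\mathbf 1\{x_i\in g,\ f(x_i)\ne y_i\}$ is at least $e^{-3\beta}L_g(f)$.

Summing over $i$ shows that the tilted mean of $\Delta$ is at most zero, that is, $\E[\Delta e^\Delta]\le0$.
The claim follows from $e^\Delta-1\le\Delta e^\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
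The lists of length $j$ contribute at most $|B|^je^{-2\lambda j}\le e^{-\lambda j}$ to $Z_S$, and the empty list contributes at least $e^{-\beta n}$.
So $Q_S$ is well defined, and $|f|>\beta n/\lambda+2$ has probability at most $2e^{-2\lambda}\le\delta/4$.

Fix $(g,h)\in B$, and let $f^+$ denote $f$ with $(g,h)$ prepended.
We have $\hat L(f)-\hat L(f^+)=\hat L_g(f)-\hat L_g(h)$ and $|f^+|=|f|+1$.
Since $f\mapsto f^+$ is injective, every sample $S$ satisfies
\begin{equation}\label{eq:shift}
\sum_fQ_S(f)\,e^{\beta n(\hat L_g(f)-\hat L_g(h))}=e^{2\lambda}\sum_fQ_S(f^+)\le e^{2\lambda}.
\end{equation}
Moreover, $n\hat L_g(h)$ is binomial, so
\begin{equation}\label{eq:chernoff}
\E e^{\beta n\hat L_g(h)}\le\exp\big((e^\beta-1)nL_g(h)\big)\le\exp\big(\beta e^\beta nL_g(h)\big).
\end{equation}
Apply Markov's inequality to Lemma~\ref{lem:stable}, \eqref{eq:shift}, and \eqref{eq:chernoff}.
Each of the following then fails with probability at most $e^{-\lambda}$:
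\[
e^{-3\beta}L_g(f)\le\hat L_g(f)+\frac\lambda{\beta n},\qquad
\hat L_g(f)\le\hat L_g(h)+\frac{3\lambda}{\beta n},\qquad
\hat L_g(h)\le e^\beta L_g(h)+\frac\lambda{\beta n}.
\]
Together they give the stated inequality.
A union bound over $B$ adds at most $3|B|e^{-\lambda}\le3\delta/4$ to the failure probability.
\end{proof}

For finite classes, take $B=\G\times\Hyp$, $\lambda=\ln(4|B|/\delta)$, and $\beta=\eps/16$.
The regularizer is then fixed, and $n=O(\lambda/(\gamma\eps^2))$ examples suffice, as claimed in Section~\ref{sec:lower}.
For VC classes, we draw $n_0$ unlabeled points independently of $S$, and let $B$ contain one rule for each behavior on these points.

\begin{corollary}\label{cor:vc}
Let $\eta\in[0,1]$ and $\Lambda:=d\log(2/(\gamma\eps))+\log(2/\delta)$.
There are choices of $\beta$, $\lambda$, and
\[
n_0=O\Big(\frac\Lambda{\gamma\eps}\Big),\qquad
n=O\Big(\frac{(\eta+\eps)\Lambda}{\gamma\eps^2}\Big)
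\]
for which the following holds with probability at least $1-\delta$.
The output is a decision list of $O(1/(\gamma\eps))$ rules, and it satisfies
$\err(f\mid g)\le\inf_{h}\err(h\mid g)+\eps$
for every $g\in\G$ with $P(g)\ge\gamma$ and $\inf_{h}\err(h\mid g)\le\eta$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:vc}, with confidence parameter $\delta/2$, to the sets on which two rules differ (counting abstention as a value).
By \eqref{eq:sauer}, these sets have at most $(2en_0/d)^{4d}$ behaviors on $2n_0$ points.
So, for $n_0=\lceil C\Lambda/(\gamma\eps)\rceil$, every rule $(g,h)$ differs from its representative $(g',h')\in B$ on a set of mass at most $\alpha:=\gamma\eps/12$.
On this event, $L_g(f)\le L_{g'}(f)+\alpha$ for every $f$, and $L_{g'}(h')\le L_g(h)+\alpha$.

Now set
\[
\lambda:=2d\ln\frac{en_0}d+\ln\frac8\delta=O(\Lambda),\qquad
\beta:=\frac\eps{16(\eta+\eps)},\qquad
n:=\Big\lceil\frac{30\lambda}{\beta\gamma\eps}\Big\rceil .
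\]
Condition on $B$ and apply Theorem~\ref{thm:gibbs} with $\delta/2$.
This gives the bound on the length, and, for all rules $(g,h)$,
\[
L_g(f)\le e^{4\beta}\Big(L_g(h)+\frac{5\lambda}{\beta n}+2\alpha\Big)\le(1+8\beta)\Big(L_g(h)+\frac{\gamma\eps}3\Big).
\]
Divide by $P(g)$ and take the infimum over $h$.
The excess error rate is at most $8\beta\eta+\frac32\cdot\frac\eps3\le\eps$.
\end{proof}

Taking $\eta=1$ gives an $(\eps,\gamma,\delta)$-accurate agnostic learner.
Its sample complexity is within a factor of $O(\log(2/(\gamma\eps)))$ of the classical lower bound \citep[Chapter 5]{ab} applied to a single group of mass $\gamma$.
Taking $\eta=0$ gives the group-realizable sample complexity of \citet{adhl}.
Since $n_0=O(n)$, no separate source of unlabeled data is needed: one can set aside part of the sample and discard its labels.

The proof of Theorem~\ref{thm:gibbs} uses nothing about binary labels beyond the loss lying in $[0,1]$.
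It applies equally to any such loss and any prediction space.

\section{Discussion and future directions}

The efficiency of ERM under group-realizability does not carry over to the agnostic setting, however the class is relaxed.
The obstacle is that training error does not distinguish weak evidence on a heavy group from strong evidence on a light one.
An accurate learner must ignore the former and accumulate the latter, and a regularizer that is blind to the marginal cannot make it do both at the optimal sample size.

Definition~\ref{def:rerm} concerns objectives that add a penalty to the training error.
It does not cover non-linear surrogate losses, whose empirical risk also depends on the number of examples at each point, or objectives that maximize over groups.
It would be interesting to know whether a natural surrogate, such as the logistic loss with a norm penalty, can attain the optimal rate.
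We also leave open how few unlabeled points the regularizer needs to see, and whether the logarithmic factor in Theorem~\ref{thm:erm} is necessary.
Finally, our results are statistical, and we make no claim that \eqref{eq:gibbs} can be sampled efficiently.

\end{document}
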